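# A short proof of the eigenvalue formulas for Kac-Murdock-Szegö matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*

For $n\ge2$ and $\rho\ge0$, a theorem of G. Fikioris expresses each eigenvalue of $K_n(\rho)=[\rho^{|j-k|}]_{j,k=1}^n$ through the unique root of a trigonometric or hyperbolic equation in a prescribed interval. We give a short, self-contained proof. A telescoping sum produces the eigenpairs, and the monotonicity of two rational functions locates them. We need neither the inverse of $K_n(\rho)$ nor a prior formula for its characteristic polynomial, and one argument covers both $\rho<1$ and $\rho>1$. We also recover the ordering of the eigenvalues for $\rho\ge0$ and their parametrization, with multiplicities, for all complex $\rho$.

## 1. Introduction

This paper concerns the symmetric Toeplitz matrices

$$K_n(\rho)=\left[\rho^{|j-k|}\right]_{j,k=1}^n,\qquad n\ge2,\quad\rho\in\mathbf C. \tag{1.1}$$

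For $0<\rho<1$, their spectral analysis goes back to Kac, Murdock, and Szegö [1] (see also [2]), and Trench [3] sharpened the intervals that contain the eigenvalues. Trench also studied, for large $n$, the outlying eigenvalues that arise when $\rho>1$ [4]. Fikioris [5] described the eigensystem for complex $\rho$ and located every eigenvalue for all $n\ge2$ and $\rho\ge0$. The latter result, Theorem 6.5 of [5], is the main theorem that we reprove.

The proof in [5] has several stages. It quotes the characteristic polynomial from [1], [2], converts it to a polynomial of degree $2n$, and sets up a two-to-one correspondence between zeros and eigenvalues. It distributes the zeros between two factors, according to the parity of $n$, and passes to trigonometric form. Roots of nine equations are then found by the intermediate value theorem and shown to be unique by counting. The values $\rho=0$, $1$, and $(n+1)/(n-1)$ are treated separately. Fikioris and Mavrogordatos [6, Lemma 2.3] later deduced from these results a parametrization of the eigenvalues valid for every complex $\rho$.

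The shortest other derivations that we know are those of Narayan and Shastry [7] and of Reznik [8], [9, Proposition 2.1]. They pass to the tridiagonal inverse, insert a sinusoid with an unknown phase, and obtain a phase equation from the two boundary rows. For $0<\rho<1$ the phase is monotone, and this settles the problem. For $\rho>1$, however, real frequencies miss one or two eigenvalues, and the phase need not be monotone (see Section 5).

Our proof takes $t=\cos\mu$, where $\mu$ is the frequency, as the independent variable, and regards $\rho$ as a function of $t$. We write the eigenvector in a form for which multiplication by $K_n(\rho)$ telescopes, so that the eigenvalue can be read off. Since $\rho$ is an increasing function of $t$ between its poles, locating the eigenvalues amounts to inverting an increasing function.

The results themselves are due to the authors cited above; our contribution is the proof. Its ingredients also have precedents. The splitting of $K_n(\rho)$ into triangular parts, each with a bidiagonal inverse, appears in [7], where the splitting serves to compute $K_n(\rho)^{-1}$. The use of symmetric and skew-symmetric eigenvectors is standard [10]. The monotonicity in Lemma 2.1 is an instance of a classical property of ratios of consecutive orthogonal polynomials [11, Chapter III]. We prove everything that we use.

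Section 2 constructs the eigenpairs. Section 3 proves the main theorem and the resulting bounds. Section 4 deduces the complex case from the real one, and Section 5 compares the proofs.

Throughout, removable singularities are filled in by continuity, and

$$\xi_n=\frac{n+1}{n-1}.$$

## 2. Rational functions; eigenpairs by telescoping

Let $\varepsilon=\pm1$. Write $g=\cos$ if $\varepsilon=1$ and $g=\sin$ if $\varepsilon=-1$, so that $g(-x)=\varepsilon g(x)$. For $\mu\in\mathbf C$, put

$$R_{n,\varepsilon}(\cos\mu)=\frac{g\big((n+1)\mu/2\big)}{g\big((n-1)\mu/2\big)}. \tag{2.1}$$

**Lemma 2.1** Eqn. (2.1) defines a real rational function of $t=\cos\mu$, and $R_{n,\varepsilon}'(t)\ge1$ at every real $t$ that is not a pole.

*Proof:* The identity

$$g(x+\mu)+g(x-\mu)=2t\,g(x) \tag{2.2}$$

gives

$$R_{1,1}=t,\qquad R_{2,\varepsilon}=2t-\varepsilon,\qquad R_{3,-1}=2t,\qquad R_{n+2,\varepsilon}=2t-\frac1{R_{n,\varepsilon}}. \tag{2.3}$$

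Hence $R_{n+2,\varepsilon}'=2+R_{n,\varepsilon}'/R_{n,\varepsilon}^2$. By induction, $R_{n,\varepsilon}$ is rational and the inequality holds outside a finite set. By continuity, it holds everywhere except at the poles. □

For fixed $t=\cos\mu$, call a sequence $(x_j)_{j\in\mathbf Z}$ a *solution* if $x_{j+1}+x_{j-1}=2tx_j$ for all $j$. A solution is determined by $x_0$ and $x_1$. Shifts, reflections, and linear combinations of solutions are solutions. The solution with $u_0=0$ and $u_1=1$ is

$$u_j=u_j(t)=\frac{\sin j\mu}{\sin\mu},$$

and each $u_j$ is a polynomial in $t$.

**Theorem 2.2** Let $t,\rho\in\mathbf C$ satisfy $R_{n,\varepsilon}(t)=\rho$. Then

$$\lambda=\varepsilon u_n,\qquad y_j=u_j-\rho u_{j-1}\quad(j=1,\dots,n) \tag{2.4}$$

is an eigenpair of $K_n(\rho)$, with $y_{n+1-j}=\varepsilon y_j$ and

$$\lambda\,(1-2\rho t+\rho^2)=1-\rho^2. \tag{2.5}$$

For fixed $\rho\ne0,\pm1$, different pairs $(t,\varepsilon)$ give different eigenvalues.

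*Proof:* Define $y_j$ by (2.4) for all integers $j$. This is the solution with $y_0=\rho$ and $y_1=1$. By (2.1) and (2.2), therefore,

$$y_j=\frac{g\big((n+1-2j)\mu/2\big)}{g\big((n-1)\mu/2\big)} \tag{2.6}$$

whenever the denominator is nonzero. Thus $y_{n+1-j}=\varepsilon y_j$. This symmetry extends to the finitely many remaining $t$, because $y_j=u_j(t)-R_{n,\varepsilon}(t)u_{j-1}(t)$ is continuous away from the poles.

For $1\le j\le n$, the first sum below telescopes, and the second follows from it by the symmetry:

$$\sum_{l=1}^{j}\rho^{j-l}y_l=u_j,\qquad\sum_{l=j}^{n}\rho^{l-j}y_l=\varepsilon u_{n+1-j}.$$

The $j$th entry of $K_n(\rho)\mathbf y$ is consequently

$$w_j=u_j+\varepsilon u_{n+1-j}-y_j.$$

This formula defines a solution, whose initial values are

$$w_0=\varepsilon(u_{n+1}-y_{n+1})=\varepsilon\rho u_n=\lambda y_0,\qquad w_1=\varepsilon u_n=\lambda y_1.$$

Hence $w_j=\lambda y_j$ for all $j$, and $K_n(\rho)\mathbf y=\lambda\mathbf y$.

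The first row of $K_n(\rho)$ minus $\rho$ times the second is $(1-\rho^2,0,\dots,0)$. Applying it to $\mathbf y$ gives $\lambda(1-\rho y_2)=1-\rho^2$, which is (2.5) since $y_2=2t-\rho$. If $\rho\ne0,\pm1$, then (2.5) shows that $\lambda$ is nonzero and determines $t$. It then also determines $\varepsilon=\lambda/u_n(t)$. □

**Remark 2.3** The sign $\varepsilon$ encodes the "type" used in [5]. Let $\rho\ne\pm1,\pm\xi_n$. At multiples of $\pi$, the quotient (2.1) takes only these excluded values. At other $\mu$, its numerator and denominator cannot both vanish. So, with $z=e^{i\mu}$, the equation $R_{n,\varepsilon}(\cos\mu)=\rho$ is equivalent to

$$z\ne\pm1,\qquad 1-\rho z=-\varepsilon z^n(z-\rho).$$

Since $1-2\rho t+\rho^2=(z-\rho)(1-\rho z)/z$, eqn. (2.5) becomes

$$\lambda=-\varepsilon\,\frac{z^{1-n}(1-\rho^2)}{(z-\rho)^2}.$$

In [5, Theorem 3.7], these relations define an eigenvalue of *type 1* when $\varepsilon=-1$ and of *type 2* when $\varepsilon=1$.

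## 3. Real-symmetric case

In this section $\rho\ge0$. For integer $k$, let

$$\alpha_k=\frac{(k-1)\pi}{n-1},\qquad\beta_k=\frac{k\pi}{n},\qquad\gamma_k=\frac{(k+1)\pi}{n+1}.$$

Cross-multiplication shows that

$$\alpha_k<\beta_k<\gamma_k<\alpha_{k+2},\qquad\gamma_k<\pi\qquad(0\le k\le n-1). \tag{3.1}$$

**Theorem 3.1** ([5, Theorem 6.5]) Let $n\ge2$, $\rho\ge0$, and $0\le k\le n-1$. The equation

$$\frac{\cos\frac{(n+1)\mu}2}{\cos\frac{(n-1)\mu}2}=\rho\quad(k\text{ even}),\qquad\qquad\frac{\sin\frac{(n+1)\mu}2}{\sin\frac{(n-1)\mu}2}=\rho\quad(k\text{ odd}) \tag{3.2}$$

has exactly one root $\mu_k$ in the set specified in Table 1. The eigenvalues of $K_n(\rho)$, counted with multiplicity, are

$$\lambda_k=(-1)^k\,\frac{\sin n\mu_k}{\sin\mu_k}=\frac{1-\rho^2}{1-2\rho\cos\mu_k+\rho^2},\qquad k=0,\dots,n-1. \tag{3.3}$$

(As in [5], the last expression is indeterminate when $k=0$ and $\rho=1$, and the first gives $\lambda_0=n$.) Each $\lambda_k$ is continuous in $\rho$. For $\rho\ne0,1,\xi_n$, it is of type 1 if $k$ is odd and of type 2 if $k$ is even.

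| Index | Parameter | Set containing $\mu_k$ |
|---|---|---|
| $0\le k\le n-1$ | $0\le\rho\le1$ | $[\beta_k,\gamma_k]$ |
| $2\le k\le n-1$ | $\rho\ge1$ | $(\alpha_k,\beta_k]$ |
| $k=1$ | $1\le\rho\le\xi_n$ | $[0,\beta_1]$ |
| $k=1$ | $\rho\ge\xi_n$ | $\{ix:x\ge0\}$ |
| $k=0$ | $\rho\ge1$ | $\{ix:x\ge0\}$ |

Table 1: Location of the roots. In the last two rows, (3.2) is an equation in $x$ with $\sinh$ or $\cosh$ in place of $\sin$ or $\cos$.

Following [5], for $\rho\ne1$ we call an eigenvalue *extraordinary* if it lies outside the range of

$$\sigma(\rho,\theta)=\frac{1-\rho^2}{1-2\rho\cos\theta+\rho^2},\qquad\theta\in\mathbf R.$$

By convention, $K_n(1)$ has no extraordinary eigenvalues.

**Theorem 3.2** ([5, Theorem 6.6 and Corollary 6.9]) Let $\rho\ge0$. The extraordinary eigenvalues are $\lambda_0$ when $\rho>1$ and $\lambda_1$ when $\rho>\xi_n$, and there are no others. An eigenvalue is extraordinary iff its absolute value exceeds $n$. For $\rho=0$ all eigenvalues equal $1$, and for $\rho=1$ all but $\lambda_0=n$ vanish. In the remaining cases,

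$$\frac{1-\rho}{1+\rho}<\lambda_{n-1}<\dots<\lambda_0<\frac{1+\rho}{1-\rho}\qquad(0<\rho<1),$$

$$-\frac{\rho+1}{\rho-1}<\lambda_1<\dots<\lambda_{n-1}<-\frac{\rho-1}{\rho+1},\quad\lambda_0>n\qquad(1<\rho<\xi_n),$$

$$-n=\lambda_1<\dots<\lambda_{n-1}<-\frac1n,\quad\lambda_0>n\qquad(\rho=\xi_n),$$

$$\lambda_1<-n<-\frac{\rho+1}{\rho-1}<\lambda_2<\dots<\lambda_{n-1}<-\frac{\rho-1}{\rho+1},\quad\lambda_0>n\qquad(\rho>\xi_n),$$

where the list $\lambda_2,\dots,\lambda_{n-1}$ is empty if $n=2$.

*Proof of Theorem 3.1:* Fix $k$, and let $\varepsilon=(-1)^k$ and $R=R_{n,\varepsilon}$. Then (3.2) reads $R(\cos\mu)=\rho$. The zeros of the numerator of (2.1) are the $\gamma_l$, and those of the denominator are the $\alpha_l$, where $l\equiv k\pmod2$. Put

$$I_k=[\cos\gamma_k,\ \cos\alpha_k)\quad(k\ge2),\qquad I_k=[\cos\gamma_k,\ +\infty)\quad(k=0,1).$$

By (3.1), $R$ has no pole in $I_k$. For $k=1$, note that the zero $\alpha_1=0$ of the denominator is removable, with $R(1)=\xi_n$. The right endpoint of $I_k$ is either $+\infty$ or a pole, because $\gamma_{k-2}<\alpha_k<\gamma_k$ for $k\ge2$. So, by Lemma 2.1, $R$ increases strictly on $I_k$ from $0$ to $+\infty$.

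Let $t_k:[0,\infty)\to I_k$ be the continuous, increasing inverse function. We have $R(\cos\beta_k)=1$, since the arguments in (2.1) are then $k\pi/2\pm\beta_k/2$ and $g$ is symmetric about $k\pi/2$. Thus

$$t_k(0)=\cos\gamma_k,\qquad t_k(1)=\cos\beta_k,\qquad t_1(\xi_n)=1. \tag{3.4}$$

In every row of Table 1, the cosine therefore maps the listed set bijectively onto the image under $t_k$ of the listed range of $\rho$. This proves the existence and uniqueness of $\mu_k$, with $\cos\mu_k=t_k(\rho)$.

By Theorem 2.2, $\lambda_k=(-1)^ku_n(t_k(\rho))$ is an eigenvalue, and it is continuous in $\rho$. Intervals $I_k$ with indices of the same parity are disjoint by (3.1), so the $n$ pairs $(t_k(\rho),(-1)^k)$ are distinct. For $\rho\ne0,1$, the $\lambda_k$ are then distinct too, and

$$\det\big(\lambda I-K_n(\rho)\big)=\prod_{k=0}^{n-1}(\lambda-\lambda_k). \tag{3.5}$$

By continuity, (3.5) holds for all $\rho\ge0$.

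The last expression in (3.3) follows from (2.5). That equation also shows that the denominator vanishes only if $\rho=t_k=1$, which forces $k=0$. The types are given by Remark 2.3. □

*Proof of Theorem 3.2:* The cases $\rho=0,1$ are immediate from (3.3), so we exclude them. Then $\lambda_k=h(t_k)$, where

$$h(t)=\frac{1-\rho^2}{1-2\rho t+\rho^2}$$

is one-to-one and maps $[-1,1]$ onto the range of $\sigma$. Since $t_k>-1$, the eigenvalue $\lambda_k$ is extraordinary iff $t_k>1$. By (3.4) and the definition of $I_k$, this happens exactly when $k=0$ and $\rho>1$, or $k=1$ and $\rho>\xi_n$. The identity

$$u_n(\cos\mu)=\sum_{j=1}^n\cos\big((n+1-2j)\mu\big)$$

gives $|u_n|\le n$ on $[-1,1]$ and $u_n>n$ on $(1,\infty)$. This proves the criterion $|\lambda_k|>n$, together with the asserted inequalities $\lambda_0>n$ and $\lambda_1<-n$.

By Table 1, the real $\mu_k$ increase strictly with $k$, because $\gamma_k<\beta_{k+1}$ and $\beta_k\le\alpha_{k+1}$. Their cosines lie in $(-1,1)$, except for $t_1(\xi_n)=1$. On $[-1,1]$, the function $h$ runs from $(1-\rho)/(1+\rho)$ to $(1+\rho)/(1-\rho)$, increasing if $\rho<1$ and decreasing if $\rho>1$. The remaining inequalities follow, since $(\rho+1)/(\rho-1)$ equals $n$ at $\rho=\xi_n$ and is smaller for $\rho>\xi_n$. □

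## 4. Complex parameter; multiplicities

Theorem 2.2 already supplies eigenpairs for complex $\rho$. The real case now shows that it supplies every eigenvalue, with the correct multiplicity.

**Theorem 4.1** Let $n\ge2$ and $\rho\in\mathbf C$. Counted with multiplicity, the equation $R_{n,\varepsilon}(t)=\rho$ has $d_\varepsilon$ roots, where $d_1=\lceil n/2\rceil$ and $d_{-1}=\lfloor n/2\rfloor$. With the roots so counted,

$$\det\big(\lambda I-K_n(\rho)\big)=\prod_{\varepsilon=\pm1}\ \prod_{R_{n,\varepsilon}(t)=\rho}\big(\lambda-\varepsilon u_n(t)\big). \tag{4.1}$$

*Proof:* The recursion (2.3) replaces a fraction $A/B$ by $(2tA-B)/A$. By induction, $R_{n,\varepsilon}=A/B$ with coprime polynomials of degrees $d_\varepsilon$ and $d_\varepsilon-1$. The roots in question are those of $A-\rho B$, which has degree $d_\varepsilon$ and a leading coefficient independent of $\rho$. Symmetric polynomials in these roots are therefore polynomials in $\rho$, so both sides of (4.1) are polynomials in $\lambda$ and $\rho$.

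For $0<\rho<1$, the $t_k(\rho)$ with $(-1)^k=\varepsilon$ are $d_\varepsilon$ distinct roots, and (4.1) reduces to (3.5). Hence (4.1) holds identically. □

**Remark 4.2** For $\rho\ne\pm1,\pm\xi_n$, Theorem 2.2, eqn. (2.6), and Remark 2.3 give the eigenvalues and eigenvectors of [5, Theorem 4.1]. Theorem 4.1 above gives the number of eigenvalues of each type, as in [5, Theorem 3.7]. The four excluded values, incorporated in [6, Lemma 2.3] by separate arguments, need no special treatment in (4.1).

## 5. Discussion

The proof of Theorem 3.1 rests only on Section 2. Two features account for its brevity.

(i) *The eigenvalue is read off directly.* In [5], the formula $\lambda=\pm\sin n\mu/\sin\mu$ comes last, by eliminating $\rho$ from $\sigma(\rho,\mu)$ with trigonometric identities. Here it comes first, as the top entry of $K_n(\rho)\mathbf y$. The calculation never divides by $\rho$, $1-\rho^2$, or $\lambda$. It thus remains valid at $\rho=\pm1$, where the inverse used in [5], [7]–[9] does not exist, and at $\rho=\pm\xi_n$, where the correspondence with zeros in [5] degenerates.

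(ii) *One monotonicity statement covers all cases.* The phase in [9] is $(n+1)\mu+2\arg(1-\rho e^{-i\mu})$, whose derivative is $n+\sigma(\rho,\mu)$. For $1<\rho<\xi_n$, this derivative changes sign on $(0,\pi)$. Extending that method to $\rho>1$ therefore needs a further argument, as well as a separate study of imaginary $\mu$. Lemma 2.1 does not involve $\rho$ and treats real and imaginary $\mu$ together. The nine equations of [5] become the single relation $R(t_k)=\rho$, and the thresholds $1$ and $\xi_n$ are simply the two values $R_{n,\pm1}(1)$.

We have not revisited the classification of double eigenvalues or the approximate formulas in [5]. Neither is needed for the theorems above.
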